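# The Symmetric Hadamard Manifolds that Admit Convex Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal point method with Bregman distances on a Hadamard manifold has a unique step for every solvable convex problem exactly when the distance is strictly convex in its first argument. The original proof of this convexity is valid only on flat manifolds. We prove that a symmetric Hadamard manifold carries a globally defined Bregman function with this property if and only if it is a product of a Euclidean space and symmetric spaces of rank one. In rank one, after scaling the metric, the function $\cosh d(o,\cdot)$ works. It also works on every Hadamard manifold with $-3/2\le K\le-1$ and $\|\nabla R\|\le1/5$. On an irreducible symmetric Hadamard manifold of rank at least two, every $C^1$ convex function whose Bregman balls are convex is constant. On real hyperbolic space we also prove that the method built on $\cosh d(o,\cdot)$ converges to a solution of solvable convex and continuous quasiconvex problems, under the original parameter conditions.

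**Keywords:** Bregman distances, proximal point algorithms, Hadamard manifolds, symmetric spaces, higher rank rigidity.

## 1 Introduction

Consider the problem

$$\min_{x\in M}f(x),$$

where $f$ is a convex function on a Hadamard manifold $M$. Papa Quiroz and Oliveira [13] proposed to solve it by the proximal point algorithm with Bregman distances (PBD algorithm),

$$x^0\in M,\qquad x^k\in\arg\min_{x\in M}\{f(x)+\lambda_kD_h(x,x^{k-1})\},\tag{1.1}$$

where $\lambda_k>0$, $h$ is a Bregman function on $M$, and

$$D_h(x,y)=h(x)-h(y)-\langle\operatorname{grad}h(y),\exp_y^{-1}x\rangle.\tag{1.2}$$

This joins the Euclidean Bregman method [3, 5] with the Riemannian proximal method [8]. In [13], both the uniqueness of the step and the theory of Bregman projections rest on the strict convexity of $D_h(\cdot,y)$.

That convexity was deduced from the assertion that $x\mapsto\langle p,\exp_y^{-1}x\rangle$ is affine. Kristály, Li, López-Acedo and Nicolae [11] showed that the assertion holds for all $p$ only when $M$ is flat. Later work goes around the difficulty. Ferreira, Gonçalves, Louzeiro, Németh and Zhu [7] replace the last term of (1.2) by a Busemann function and obtain a different distance, which is convex. Sharma and Reich [15], who treat equilibrium problems, compensate for the nonconvexity of their Bregman regularization by an additional convexity hypothesis.

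These results leave the basic question open. The last term of (1.2) need not be affine for the sum to be convex, since $h$ might absorb the defect. Multiplying $h$ by a constant does not help, because the defect is proportional to $\operatorname{grad}h$. So we ask: *on which Hadamard manifolds is the PBD algorithm well defined for at least one Bregman function?* To our knowledge, the answer was not known for any nonflat manifold.

We answer this question for all symmetric Hadamard manifolds, a class which contains every example in [13]. **Such a function exists if and only if no irreducible factor has rank at least two** (Theorem 5.2). More precisely:

- On the real, complex and quaternionic hyperbolic spaces and on the octonionic hyperbolic plane, scaled to have maximal curvature $-1$, the function $h=\cosh d(o,\cdot)$ makes every $D_h(\cdot,y)$ strongly convex. The same holds without symmetry if $-3/2\le K\le-1$ and $\|\nabla R\|\le1/5$. Pinching alone, however tight, is not sufficient.
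- On an irreducible symmetric space of rank at least two, a $C^1$ convex function with all $D_h(\cdot,y)$ merely quasiconvex is constant. The obstruction already appears on balls of a fixed large radius. In particular, on the positive definite matrices of order $n\ge3$ with the affine invariant metric, no globally defined Bregman function always gives unique steps, and none always gives unique projections.

The obstruction is a conflict between two growth rates. The root system forces $\operatorname{grad}h$ to grow at most polynomially, while a limit argument with Busemann functions forces it to grow exponentially.

Section 2 collects the geometric facts we need. Section 3 relates uniqueness in (1.1) to convexity of $D_h$. Section 4 contains the existence theorems, and Section 5 the rigidity theorem and the classification. In Section 6 we establish the convergence statements of [13] on real hyperbolic space for our function $h$. Section 7 gives examples, and Section 8 some remaining questions.

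## 2 Some Tools of Riemannian Geometry and Symmetric Spaces

Standard references are [6, 9, 14]. Throughout, $(M,g)$ is a Hadamard manifold with sectional curvature $K$, and $B(x,t)$ is a closed ball. We use the convention $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ and write

$$\mathcal R_vw=-R(w,v)v,\qquad k(v,w)=\langle\mathcal R_vw,w\rangle.$$

By $\|\nabla R\|$ we mean the supremum of $|(\nabla_VR)(X,Y)Z|$ over unit vectors.

Suppose that $-\kappa^2\le K\le-1$. The Hessian comparison theorem says that a normal Jacobi field $W$ along a unit speed geodesic, with $W(0)=0$, satisfies

$$W'=UW,\qquad U\text{ symmetric},\qquad\coth t\le U(t)\le\kappa\coth\kappa t.\tag{2.1}$$

Hence $|W|/\sinh t$ is nondecreasing and $|W|/\sinh\kappa t$ is nonincreasing. The bound $K\le-1$ alone implies that $h=\cosh d(o,\cdot)$ satisfies $\operatorname{Hess}h\ge hg$, with equality if $K\equiv-1$.

For a fixed unit vector $v$ put

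$$\Lambda(z;w,w')=-\langle R(w,z)v,w'\rangle-\langle R(w,v)z,w'\rangle.$$

This form is symmetric in $w,w'$, and $\Lambda(z;w,w)=\frac d{ds}\big|_{s=0}k(v+sz,w)$. The next lemma is a form of Berger's inequality [2].

**Lemma 2.1** *If $-\kappa^2\le K\le-1$ and $z,w,w'$ are unit vectors orthogonal to $v$, then*

$$|\Lambda(z;w,w')|\le\kappa^2-1,\qquad|\langle R(w,v)z,w'\rangle|\le\tfrac23(\kappa^2-1).$$

**Proof.** With $v_\pm=(v\pm z)/\sqrt2$ we have $\Lambda(z;w,w)=k(v_+,w)-k(v_-,w)$. Both terms lie in $[m,\kappa^2m]$, where $m=1-\langle z,w\rangle^2/2$. By symmetry of $\Lambda$ this gives the first bound. The second follows from the Bianchi identity, in the form $3\langle R(w,v)z,w'\rangle=\Lambda(w';w,z)-\Lambda(z;w,w')$. ■

The *Busemann function* of a unit speed geodesic $\gamma:\mathbb R\to M$ is

$$b(x)=\lim_{t\to+\infty}\big(d(x,\gamma(-t))-t\big).$$

It is convex and $C^1$. Its gradient at $x$ is $c'(0)$, where $c$ is the unit speed geodesic with $c(0)=x$ for which $d(c(t),\gamma(t))$ is bounded on $t\le0$. An isometry that fixes $\gamma(-\infty)$ changes $b$ by an additive constant.

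A symmetric Hadamard manifold is the product of a Euclidean space and irreducible symmetric spaces of noncompact type. Let $M$ be one of the latter, $G$ the identity component of its isometry group, and $\operatorname{Exp}$ the exponential of $G$. Fix $o\in M$, identify $T_oM$ with the subspace $\mathfrak p$ of the Cartan decomposition, and choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. Its dimension is the *rank*. We use the following facts; see [6, Chapter 2] and [9, Chapters V–VII and IX].

**(S1)** The submanifold $\exp_o\mathfrak a$ is flat and totally geodesic. The restricted roots, viewed as vectors of $\mathfrak a$, form an irreducible root system spanning $\mathfrak a$. We fix simple roots and write $\hat\alpha=\alpha/|\alpha|$. Every tangent vector is carried by some element of $G$ into the closed positive chamber. Every root reflection $s_\alpha$ is induced by an element of $G$ fixing $o$.

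**(S2)** For every root $\alpha$ there is a totally geodesic plane $\mathbb H_\alpha$ of constant curvature $-|\alpha|^2$, tangent to $\alpha$ at $o$. If $\alpha^\perp$ is the orthogonal complement of $\alpha$ in $\mathfrak a$, then $(z,e)\mapsto\operatorname{Exp}(e)z$ is a totally geodesic isometric embedding of $\mathbb H_\alpha\times\alpha^\perp$, whose image contains $\exp_o\mathfrak a$.

**(S3)** Let $N^\pm=\operatorname{Exp}(\sum_{\alpha>0}\mathfrak g_{\pm\alpha})$, where $\mathfrak g_\alpha$ are the root spaces, and let $P$ be the minimal parabolic subgroup containing $\operatorname{Exp}(\mathfrak a)N^-$. Then $PN^+$ is dense in $G$. For a unit vector $p$ in the closed positive chamber, $P$ fixes the endpoint of the ray $t\mapsto\exp_o(-tp)$.

**(S4)** In rank one the metric can be scaled so that the maximal curvature is $-1$ and, for every unit $v$, the eigenvalues of $\mathcal R_v$ on $v^\perp$ belong to $\{1,4\}$.

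## 3 Bregman Distances and Uniqueness of the Proximal Step

Convexity and quasiconvexity are understood along geodesics. Following [13, Definition 4.1], a *Bregman function with zone $S$*, where $S$ is open and convex, is continuous and strictly convex on $\bar S$ and $C^1$ on $S$, and $D_h$ has bounded sublevel sets in each variable separately. The definition includes two further conditions on sequences. When $S=M$, they follow from the continuity of $D_h$ and its positivity off the diagonal.

**Definition 3.1** *A convex $C^1$ function $h$ on an open convex set $S$ has* convex distances *if $D_h(\cdot,y)$ is convex on $S$ for every $y\in S$.* Strictly convex *and* quasiconvex distances *are defined in the same way.*

Thus $h$ has quasiconvex distances when all the Bregman balls $\{x:D_h(x,y)\le c\}$ are convex. These properties are preserved by isometries, by scaling the metric, and by restriction to totally geodesic submanifolds.

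We say that the PBD algorithm is *well defined* for $h$ if $f+\lambda D_h(\cdot,y)$ has exactly one minimizer whenever $y\in M$, $\lambda>0$, and $f:M\to\mathbb R$ is convex and attains its minimum. A *$D_h$-projection* of $y$ on a set is a minimizer of $D_h(\cdot,y)$ on that set.

**Proposition 3.1** *Let $h$ be a Bregman function with zone $S$.*

i. *If $D_h$-projections on geodesic segments of $S$ are unique, then $h$ has quasiconvex distances.*

ii. *If $S=M$, the PBD algorithm is well defined for $h$ if and only if $h$ has strictly convex distances. In that case $D_h$-projections on nonempty closed convex sets exist and are unique.*

**Proof.** A continuous function $\varphi$ of one variable that is not quasiconvex has an interval on which it is minimized at both endpoints. Indeed, take $t_1<t_0<t_2$ and $c$ with $\max\{\varphi(t_1),\varphi(t_2)\}<c<\varphi(t_0)$, and use the closure of the component of $\{\varphi>c\}$ containing $t_0$. This proves i.

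In ii, existence follows from the boundedness of the sublevel sets of $D_h(\cdot,y)$, and strict convexity gives uniqueness.

Conversely, suppose that $\varphi(t)=D_h(\gamma(t),y)$ is not strictly convex along a unit speed geodesic $\gamma$. Then either $\varphi$ is affine on an interval, or $\varphi(t)+mt$ fails to be quasiconvex for some $m$. In both cases some function $\varphi(t)+mt$ is minimized on an interval $[t_1,t_2]$ at both endpoints.

Let $C=\gamma([t_1,t_2])$. Put $z=\gamma(t_1)$ if $m\ge0$, and $z=\gamma(t_2)$ otherwise. The nonnegative, locally Lipschitz function $F=|m|\,d(\cdot,z)+D_h(\cdot,y)$ is minimized on $C$ at both endpoints. Choose $L$ larger than $\min_CF$ and than the Lipschitz constant of $F$ on $\{d(\cdot,C)\le1\}$. Then

$$f=|m|\,d(\cdot,z)+L\,d(\cdot,C)$$

is convex and attains its minimum at $z$, and both endpoints of $C$ minimize $f+D_h(\cdot,y)$ on $M$. ■

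## 4 Convex Bregman Distances in Negative Curvature

For $t>0$ let

$$A(t)=t\coth t,\qquad E(t)=\frac{A(t)-1}{\sinh t}=\frac{t\cosh t-\sinh t}{\sinh^2t}.$$

**Lemma 4.1** *We have $t/\cosh t\le2/3$, $\ 0\le E(t)\le1/3$ and $\ 0\le A'(t)\le\tanh t$.*

**Proof.** The function $\cosh t-3t/2$ is smallest where $\sinh t=3/2$. There $t<6/5$ and $\cosh t=\sqrt{13}/2>9/5$, which proves the first inequality. Integrating $0\le3t\sinh t\le2\sinh t\cosh t$ gives the second. The third follows from $A'(t)=(\sinh t\cosh t-t)/\sinh^2t$ and $t\ge\tanh t$. ■

Let $x\ne y$, $r=d(x,y)$ and $u=r^{-1}\exp_y^{-1}x$. For a unit vector $w\in T_xM$ define

$$Q=\frac{d^2}{ds^2}\Big|_{s=0}\exp_y^{-1}(\exp_xsw)=au+Q^\perp\in T_yM,\qquad Q^\perp\perp u.$$

This vector measures how far the last term of (1.2) is from being affine.

**Proposition 4.1** *Suppose that $K\le-1$ and that, for all $x,y,w$ as above,*

$$a(a-2\sinh r)+|Q^\perp|^2\le1.\tag{4.1}$$

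*Then, for every $o\in M$, the function $h=\cosh d(o,\cdot)$ is a Bregman function with zone $M$, and*

$$\operatorname{Hess}D_h(\cdot,y)\ge e^{-d(o,y)}g\quad\text{on }M,\text{ for every }y\in M.\tag{4.2}$$

**Proof.** The function $h$ is smooth and $\operatorname{Hess}h\ge hg\ge g$. Hence $D_h(x,y)\ge d^2(x,y)/2$, and $h$ is a Bregman function with zone $M$.

Let $p=\operatorname{grad}h(y)$. Along the geodesic from $y$ to $x$ we have $h''\ge h$, so

$$h(x)\ge h(y)\cosh r+\langle p,u\rangle\sinh r.$$

Condition (4.1) says that $|(\sinh r)u-Q|\le\cosh r$. Therefore

$$\begin{aligned}
\operatorname{Hess}D_h(\cdot,y)(w,w)&\ge h(x)-\langle p,Q\rangle\\
&\ge h(y)\cosh r+\langle p,(\sinh r)u-Q\rangle\\
&\ge(h(y)-|p|)\cosh r.
\end{aligned}$$

Finally, $h(y)-|p|=e^{-d(o,y)}$. The case $x=y$ follows by continuity. ■

### 4.1 The rank one case

**Theorem 4.1** *Let $M$ be a rank one symmetric space of noncompact type, scaled as in (S4). Then $h=\cosh d(o,\cdot)$ is a Bregman function with zone $M$ and satisfies (4.2).*

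**Proof.** We verify (4.1). Fix $x$ and $w$, and let $H(y)$ be the Hessian of $d^2(\cdot,y)/2$ at $x$, evaluated on $(w,w)$. Since $\exp_y^{-1}x=-\operatorname{grad}_yd^2(x,y)/2$, we have $Q=-\operatorname{grad}H(y)$.

Write $y=\exp_x(rv)$ with $|v|=1$, and $w=w_0v+w_1+w_2$, where $\mathcal R_vw_1=w_1$ and $\mathcal R_vw_2=4w_2$. The curvature is parallel, so the Jacobi equation gives

$$H=w_0^2+A(r)|w_1|^2+A(2r)|w_2|^2.\tag{4.3}$$

*The radial part.* We have $a=\partial_rH=A'(r)|w_1|^2+2A'(2r)|w_2|^2$. Put $\tau=\tanh r$. The identity $2A'(2r)=2\tau+(1-\tau^2)A'(r)$ and Lemma 4.1 give $0\le a\le\tau(3-\tau^2)$. Also $\sinh r=\tau(1-\tau^2)^{-1/2}\ge\tau+\tau^3/2$. If $a>2\sinh r$, it follows that $a(a-2\sinh r)\le3\tau^2(1-2\tau^2)$. So in all cases

$$a(a-2\sinh r)\le3/8.\tag{4.4}$$

*The angular part.* As a function of the unit vector $v$, the curvature of the plane spanned by $v$ and a fixed $w_i\neq0$ is extremal at the given $v$. Hence $\Lambda(z;w_i,w_i)=0$ for all $z\perp v$ and $i=1,2$.

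Define $\zeta\perp v$ by $\langle\zeta,z\rangle=\Lambda(z;w_1,w_2)$ for $z\perp v$. Lemma 2.1 gives $|\zeta|\le3|w_1||w_2|$. The identity $\Lambda(z;z,z)=0$, applied to $z=w_1+tw_2$ for all $t$, shows that $\zeta$ is orthogonal to $w_1$ and to $w_2$. Moreover $\Lambda(z;v,\cdot)=-\langle\mathcal R_vz,\cdot\rangle$, so

$$\Lambda(z;w,w)=-2w_0\langle z,w_1+4w_2\rangle+2\langle\zeta,z\rangle.$$

Since $k(v,w)=|w_1|^2+4|w_2|^2$ and $A(2r)=A(r)+r\tau$, we can rewrite (4.3) as

$$H=w_0^2+A(r)(1-w_0^2)+\frac{r\tau}3\big(k(v,w)-1+w_0^2\big),\qquad w_0=\langle v,w\rangle.$$

Its gradient with respect to $v$ on the unit sphere is therefore

$$-2w_0(A(r)-1)w_1-2w_0(A(2r)-1)w_2+\tfrac23r\tau\,\zeta.$$

Up to parallel transport, the differential of $v\mapsto\exp_x(rv)$ multiplies the two eigenspaces of $\mathcal R_v$ by $\sinh r$ and by $\frac12\sinh2r\ge\sinh r$. After division by these factors, the three terms above are still mutually orthogonal. By Lemma 4.1,

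$$\begin{aligned}
|Q^\perp|^2&\le4E(r)^2w_0^2|w_1|^2+16E(2r)^2w_0^2|w_2|^2+\frac{4r^2}{\cosh^2r}|w_1|^2|w_2|^2\\
&\le\frac{16}9\big(w_0^2|w_1|^2+w_0^2|w_2|^2+|w_1|^2|w_2|^2\big)\le\frac{16}{27}.
\end{aligned}$$

Since $3/8+16/27=209/216<1$, this and (4.4) prove (4.1). ■

### 4.2 The pinched case

Here we use the differentiated Jacobi equation. This classical tool was also used in [12] to bound second derivatives of the exponential map.

**Theorem 4.2** *Let $M$ be a Hadamard manifold with $-3/2\le K\le-1$ and $\|\nabla R\|\le1/5$. Then $h=\cosh d(o,\cdot)$ is a Bregman function with zone $M$ and satisfies (4.2).*

**Proof.** Let $\kappa=\sqrt{3/2}$, and consider

$$\Gamma(s,t)=\exp_y\Big(\frac tr\exp_y^{-1}(\exp_xsw)\Big),\qquad0\le t\le r.$$

Put $T=\partial_t\Gamma$, $J=\partial_s\Gamma$ and $Z=\nabla_sJ$. At $s=0$ we have $Z(0)=Z(r)=0$ and $Z'(0)=Q/r$. Differentiating $J''+R(J,T)T=0$ in $s$ and using the Bianchi identity gives

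$$Z''+R(Z,T)T=-\Phi,\qquad\Phi=4R(J,T)J'+(\nabla_TR)(J,T)J+(\nabla_JR)(J,T)T.$$

If $Y$ is the Jacobi field with $Y(0)=q$ and $Y(r)=0$, integration by parts yields

$$\langle Q,q\rangle=r\int_0^r\langle\Phi,Y\rangle\,dt.\tag{4.5}$$

Write $J=w_0(t/r)T+W$ with $W\perp T$, and let $\omega=|W(r)|$. Then $w_0^2+\omega^2=1$ and $|J|\le1$.

For $q=u$ we have $Y=(1-t/r)T$, and the Jacobi equation gives $\langle\Phi,T\rangle=\langle W,W'\rangle''$. So (4.5) becomes

$$a=\langle W,W'\rangle(r)-r|W'(0)|^2.$$

By (2.1), $\omega^2A'(r)\le a\le\omega^2\kappa A'(\kappa r)$. Thus $0\le a\le\kappa^2r\le2\sinh r$, and it remains to show that $|Q^\perp|\le1$.

Let $q\perp u$ be a unit vector. From (2.1),

$$|W|\le\omega\frac{\sinh t}{\sinh r},\qquad|W'|\le\kappa\omega\frac{\cosh t}{\sinh r},\qquad|Y|\le\frac{\sinh(r-t)}{\sinh r}.$$

We have $R(J,T)J'=(w_0/r)R(W,T)T+R(W,T)W'$. The first of these terms contributes to (4.5) at most

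$$4|w_0|\kappa^2\int_0^r|W||Y|\,dt\le3|w_0|\omega E(r)\le\frac12.$$

By Lemma 2.1 and $1+\cosh r\ge2r$, the second contributes at most

$$\frac{4r}3\int_0^r|W||W'||Y|\,dt\le\frac{4\kappa}9\cdot\frac r{1+\cosh r}\le\frac{2\kappa}9<\frac3{10}.$$

Since $\sinh t\sinh(r-t)\le\sinh^2(r/2)$, the terms with $\nabla R$ contribute at most

$$\frac{2r}5\int_0^r|W||Y|\,dt\le\frac25\Big(\frac{r/2}{\cosh(r/2)}\Big)^2<\frac15.$$

The three bounds add up to $1$, so Proposition 4.1 applies. ■

**Corollary 4.1** *Let $M$ be a product of a Euclidean space and finitely many manifolds which, after scaling, satisfy the hypotheses of Theorem 4.1 or Theorem 4.2. Then $M$ has a Bregman function with zone $M$ and strictly convex distances.*

**Proof.** Add the functions of the factors, using $|x|^2/2$ on the Euclidean one. The Bregman distance of the sum is the sum of the Bregman distances. ■

## 5 Bregman Distances in Higher Rank

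We begin with a quantitative version of the hyperbolic example of [11]. The same right triangle appears, for $\mathbb H^2\times\mathbb R$, in [4, Example 4.11].

**Lemma 5.1** *Let $\mathbb H$ be a plane of constant negative curvature and let $0<\theta<1$. There is $\rho>0$ with the following property. If $z\in\mathbb H$, $q\in T_z\mathbb H$, the function $\varphi$ is $L$-Lipschitz on $B(z,\rho)$, and $\varphi-\langle q,\exp_z^{-1}(\cdot)\rangle$ is quasiconvex on this ball, then $L\ge\theta|q|$.*

**Proof.** We may assume that the curvature is $-1$ and $q\ne0$. Choose $s,t>0$ with $\tanh s-s/t\ge\theta$, and put $\rho=s+t$. Let $m=\exp_z(sq/|q|)$. Let $x_\pm$ be the two points at distance $t$ from $m$ on the geodesic through $m$ perpendicular to $[z,m]$.

Put $\ell=\langle q,\exp_z^{-1}(\cdot)\rangle$ and $r=d(z,x_\pm)\ge t$. The angle at $z$ between $m$ and $x_\pm$ has cosine $\tanh s/\tanh r$. Hence $\ell(x_\pm)\ge|q|\,t\tanh s$, while $\ell(m)=s|q|$. Quasiconvexity on $[x_-,x_+]$ gives

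$$Lt\ge\max_\pm\varphi(x_\pm)-\varphi(m)\ge|q|(t\tanh s-s).\qquad■$$

We shall apply the lemma in the products $\mathbb H_\alpha\times\alpha^\perp$ of (S2). Let $y=(z,e)$, and let $q$ be the component of $\operatorname{grad}h(y)$ tangent to the first factor. For every $e'\in\alpha^\perp$,

$$D_h((\cdot,e'),y)=h(\cdot,e')-\langle q,\exp_z^{-1}(\cdot)\rangle+\text{constant}.\tag{5.1}$$

So a slope of $h$ in one hyperbolic plane forces a comparable slope in every parallel plane, however far away.

When $B(o,t)$ lies in the domain of $h$, we write

$$L(t)=\max_{B(o,t)}|\operatorname{grad}h|.$$

### 5.1 The polynomial upper bound

**Proposition 5.1** *Let $M$ be an irreducible symmetric Hadamard manifold of rank at least two. There are constants $\mu\in(1,2)$, $C$ and $t_0$, depending only on $M$, such that*

$$L(\mu t)\le CL(t)$$

*whenever $t\ge t_0$ and $h$ has quasiconvex distances on an open convex set containing $B(o,2t)$.*

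**Proof.** By irreducibility, for every root $\alpha$ there is a root $\beta$ which is neither proportional nor orthogonal to $\alpha$. Then $\alpha$ is a multiple of $\beta-s_\alpha\beta$. Hence the roots outside any one line still span $\mathfrak a$.

There are finitely many root lines. So we can fix $\delta\in(0,1/6]$ such that, for every unit $v\in\mathfrak a$, the inequality $|\langle v,\hat\alpha\rangle|>1-4\delta$ holds on at most one of them. Consequently, for every such $v$, there is a basis of $\mathfrak a$ made of roots that satisfy

$$|\langle v,\hat\alpha\rangle|\le1-4\delta.\tag{5.2}$$

Let $\rho$ be large enough for Lemma 5.1 with $\theta=1/2$ in all the planes $\mathbb H_\alpha$. Put $t_0=\rho/\delta$ and $r=t/(1-3\delta)\le2t$.

Consider a point $y=\exp_o(rv)$ with $|v|=1$. After an isometry fixing $o$ we may assume $v\in\mathfrak a$. For a root satisfying (5.2), write $y=(z,e)\in\mathbb H_\alpha\times\alpha^\perp$. The point $(z,0)$ is at distance at most $(1-4\delta)r$ from $o$, and $\rho\le\delta r$. Hence $B(z,\rho)\times\{0\}\subset B(o,t)$. Lemma 5.1 and (5.1), with $e'=0$, give

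$$|\langle\operatorname{grad}h(y),\hat\alpha\rangle|\le2L(t),$$

where vectors of $\mathfrak a$ are extended as parallel fields on the flat. Since there are finitely many bases of roots, $\langle\operatorname{grad}h(y),v\rangle\le C_1L(t)$, with $C_1$ depending only on $M$.

By convexity, the derivative of $h$ along every unit speed ray from $o$ lies in $[-L(t),C_1L(t)]$ up to time $r$. So the oscillation of $h$ on $B(o,r)$ is at most $(C_1+1)rL(t)$. Starting from $x\in B(o,(1-\delta)r)$ and moving a distance $\delta r$ in the direction of the gradient increases $h$ by at least $\delta r|\operatorname{grad}h(x)|$. Therefore

$$L((1-\delta)r)\le\frac{C_1+1}\delta L(t).$$

This is the assertion, with $\mu=(1-\delta)/(1-3\delta)$. ■

### 5.2 The exponential lower bound

**Lemma 5.2** *On an irreducible symmetric Hadamard manifold of rank at least two, no Busemann function has quasiconvex distances.*

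**Proof.** Suppose that the Busemann function $b$ has quasiconvex distances. By (S1) we may assume that $p=\operatorname{grad}b(o)$ is in the closed positive chamber. By (S3), elements of $P$ change $b$ by constants. Evaluating on the flat gives, in particular,

$$b(\operatorname{Exp}(e)x)=b(x)+\langle p,e\rangle\qquad(e\in\mathfrak a,\ x\in M).\tag{5.3}$$

Choose a simple root $\beta$ with $\langle p,\beta\rangle>0$. The Dynkin diagram is connected and has at least two vertices, so there is a simple root $\alpha$ with $\langle\alpha,\beta\rangle<0$. Then

$$\langle s_\beta p,\hat\alpha\rangle>\langle p,\hat\alpha\rangle\ge0.$$

By (S1), the composition of $b$ with a suitable element of $G$ has gradient $s_\beta p$ at $o$. We approximate this element by elements of $PN^+$. The factor in $P$ only adds a constant, so we find $n\in N^+$ with

$$\langle\operatorname{grad}(b\circ n)(o),\hat\alpha\rangle>\langle p,\hat\alpha\rangle.$$

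Let $q$ be the component of this gradient tangent to $\mathbb H_\alpha$. Then $|q|>\langle p,\hat\alpha\rangle$.

Choose $e\in\alpha^\perp$ having positive inner product with all the other simple roots. Write $n=\operatorname{Exp}(\sum_{\gamma>0}X_\gamma)$ with $X_\gamma\in\mathfrak g_\gamma$. As $t\to+\infty$,

$$n_t:=\operatorname{Exp}(-te)\,n\operatorname{Exp}(te)=\operatorname{Exp}\Big(\sum_{\gamma>0}\mathrm e^{-t\langle\gamma,e\rangle}X_\gamma\Big)\longrightarrow n_\infty:=\operatorname{Exp}(X_\alpha+X_{2\alpha}),$$

where $X_{2\alpha}=0$ if $2\alpha$ is not a root.

By (5.3), $b(n\operatorname{Exp}(te)z)=b(n_tz)+t\langle p,e\rangle$. Apply (5.1) to $b\circ n$, with $y=o$ and $e'=te$. It shows that $b(n_tz)-\langle q,\exp_o^{-1}z\rangle$ is quasiconvex in $z\in\mathbb H_\alpha$. Passing to the limit, $\varphi-\langle q,\exp_o^{-1}(\cdot)\rangle$ is quasiconvex on $\mathbb H_\alpha$, where $\varphi(z)=b(n_\infty z)$.

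The element $n_\infty$ commutes with $\operatorname{Exp}(\alpha^\perp)$. So, by (5.3), the restriction of $b\circ n_\infty$ to $\mathbb H_\alpha\times\alpha^\perp$ is $\varphi(z)+\langle p,e'\rangle$. This function is $1$-Lipschitz and $|p|=1$. Hence

$$|\operatorname{grad}\varphi|^2+1-\langle p,\hat\alpha\rangle^2\le1.$$

Thus $\varphi$ has Lipschitz constant at most $\langle p,\hat\alpha\rangle<|q|$ on all of $\mathbb H_\alpha$. This contradicts Lemma 5.1 for $\theta$ close to $1$. ■

**Proposition 5.2** *Let $M$ be a homogeneous Hadamard manifold on which no Busemann function has quasiconvex distances. There are $\eta,t_1>0$, depending only on $M$, such that*

$$\max_{B(y,t_1)}|\operatorname{grad}h|\ge(1+\eta)|\operatorname{grad}h(y)|$$

*whenever $h$ has quasiconvex distances on an open convex set containing $B(y,t_1)$. The statement remains true if "quasiconvex" is replaced by "convex" in both places.*

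**Proof.** Otherwise, after normalization, there are such functions $h_j$ and points $y_j$ with

$$|\operatorname{grad}h_j(y_j)|=1,\qquad|\operatorname{grad}h_j|\le1+1/j\ \text{ on }B(y_j,2j).$$

Let $\gamma_j(t)=\exp_{y_j}((t+j)\operatorname{grad}h_j(y_j))$. By convexity, $1\le(h_j\circ\gamma_j)'\le1+1/j$ on $[-j,j]$. Using isometries and additive constants, we arrange that $\gamma_j(0)=o$ and $h_j(o)=0$. Along a subsequence, $\gamma_j$ converges to a geodesic $\gamma$, and $h_j$ converges locally uniformly to a convex $1$-Lipschitz function $h_\infty$ on $M$ with $h_\infty(\gamma(t))=t$.

Let $b$ be the Busemann function of $\gamma$. Fix $x$, and let $c$ be the geodesic with $c'(0)=\operatorname{grad}b(x)$. The function $h_\infty(c(t))-t$ is convex, nonincreasing, and bounded for $t\le0$. Hence it is constant.

Every limit point $p$ of $\operatorname{grad}h_j(x)$ satisfies $|p|\le1$ and

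$$h_\infty(c(t))\ge h_\infty(x)+t\langle p,c'(0)\rangle\qquad(t\in\mathbb R).$$

So $\langle p,c'(0)\rangle=1$, and $p=c'(0)$. Thus $\operatorname{grad}h_j\to\operatorname{grad}b$ pointwise. Integrating along geodesics from $o$ gives $h_\infty=b$, and therefore $D_{h_j}\to D_b$ pointwise. Both quasiconvexity and convexity pass to pointwise limits, which contradicts the hypothesis. ■

### 5.3 Rigidity and classification

**Theorem 5.1** *Let $M$ be an irreducible symmetric Hadamard manifold of rank at least two. There is $t_M>0$ with the following property. If $t\ge t_M$ and the convex $C^1$ function $h$ has quasiconvex distances on an open convex set containing $B(o,2t)$, then $h$ is constant on $B(o,t)$. In particular, every convex $C^1$ function on $M$ with quasiconvex distances is constant.*

**Proof.** Lemma 5.2 and Proposition 5.2 give $L(s+t_1)\ge(1+\eta)L(s)$ whenever $s+t_1\le2t$. With Proposition 5.1 we obtain, for $t\ge t_0$,

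$$(1+\eta)^{\lfloor(\mu-1)t/t_1\rfloor}L(t)\le L(\mu t)\le CL(t).$$

For $t$ beyond a bound that depends only on $M$, the factor on the left exceeds $C$. Then $L(t)=0$. ■

**Theorem 5.2** *For a symmetric Hadamard manifold $M$ the following statements are equivalent, where all Bregman functions have zone $M$.*

a. *The PBD algorithm is well defined for some Bregman function.*

b. *Some Bregman function has convex distances.*

c. *For some Bregman function $h$, the $D_h$-projections on nonempty closed convex sets are unique.*

d. *Some Bregman function has quasiconvex distances.*

e. *$M$ is a product of a Euclidean space and rank one symmetric spaces of noncompact type, where either kind of factor may be absent.*

**Proof.** By Corollary 4.1 and Proposition 3.1, statement e implies a, b and c, and each of these implies d. Suppose that d holds and that $M$ has an irreducible factor of rank at least two. By Theorem 5.1, the Bregman function is constant on each copy of that factor. This contradicts strict convexity. ■

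The necessary condition extends beyond symmetric spaces. A Hadamard manifold has *geometric rank one* if some complete geodesic has no nonzero parallel Jacobi field orthogonal to it. The rank rigidity theorem of Ballmann and Burns–Spatzier [1, Chapter IV] says that, if $M$ covers a compact manifold, each non-Euclidean irreducible factor of $M$ either has geometric rank one or is symmetric of rank at least two. The preceding proof therefore gives the following.

**Corollary 5.1** *Suppose that a Hadamard manifold $M$ covers a compact manifold and has a Bregman function with zone $M$ and quasiconvex distances. Then all its non-Euclidean irreducible factors have geometric rank one.* ■

**Remark 5.1** Some lower bound on $t$ is needed in Theorem 5.1. On any Hadamard manifold, $h=d^2(o,\cdot)/2$ has convex distances on a sufficiently small ball about $o$, because $\operatorname{Hess}h\ge g$ while $|\operatorname{grad}h||Q|$ is small there.

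The exponential growth of the functions in Section 4 cannot be avoided.

**Proposition 5.3** *Let $M$ be a nonflat symmetric Hadamard manifold, and let $h$ be a Bregman function with zone $M$ and convex distances. Then $\max_{B(o,t)}h\ge e^{ct}$ for some $c>0$ and all large $t$.*

**Proof.** The assertion does not depend on $o$. By (S2) and scaling, we may assume that $M$ is the plane of curvature $-1$ and that $\operatorname{grad}h(o)\ne0$.

Let $b$ be a Busemann function, and use polar coordinates $(r,\vartheta)$ about $y$, with $\vartheta$ measured from $\operatorname{grad}b(y)$. Then

$$D_b(\cdot,y)=\log(\cosh r+\sinh r\cos\vartheta)-r\cos\vartheta=\tfrac12(r-e^{-r}\sinh r)\vartheta^2+O(\vartheta^4).$$

Take the geodesic that leaves the point $(r_0,0)$ at an angle $\varepsilon$ with the outward direction. At time $t\ge0$ we have $\sin\vartheta=\sin\varepsilon\sinh t/\sinh r$, and $r\to r_0+t$ as $\varepsilon\to0$.

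If $D_b(\cdot,y)$ were convex, dividing by $\varepsilon^2/2$ and letting $\varepsilon\to0$ would show that

$$(r-e^{-r}\sinh r)\frac{\sinh^2t}{\sinh^2r},\qquad r=r_0+t,$$

is convex in $t\ge0$. Multiply by $e^{2r_0}/r_0$ and let $r_0\to\infty$. The limit is $(1-e^{-2t})^2$, which is not convex.

So the convex version of Proposition 5.2 applies, and $L(t)\ge(1+\eta)^{\lfloor t/t_1\rfloor}L(0)$. Finally, convexity gives $\max_{B(o,t+1)}h\ge h(o)-tL(0)+L(t)$. ■

## 6 Proximal Point Algorithm on Hyperbolic Space

In this section $M$ has constant curvature $-1$ and $h=\cosh d(o,\cdot)$. Convexity of $D_h(\cdot,y)$ does not by itself restore the projection inequality of [13, Proposition 4.1]. We replace that inequality by one for the Riemannian distance. Estimates of this type, for other resolvents in negative curvature, appear in [10].

**Lemma 6.1** *Let $x,y,z\in M$, and suppose that $\Delta:=\langle\operatorname{grad}D_h(\cdot,y)(x),\exp_x^{-1}z\rangle\ge0$. Then*

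$$\cosh d(y,z)\ge\cosh d(x,z)+\frac\Delta{2h(y)}.$$

**Proof.** We may assume that $x\ne y$ and $x\ne z$. Let $r$ and $u$ be as in Section 4, and write $p=\operatorname{grad}h(y)=p_0u+p^\perp$. Since $\operatorname{Hess}h=hg$,

$$D_h(x,y)=h(y)(\cosh r-1)+(\sinh r-r)\langle p,u\rangle.\tag{6.1}$$

Let $T$ be the unit vector at $x$ pointing away from $y$, and put $\tau=\tanh(r/2)$. From (6.1), $\operatorname{grad}D_h(\cdot,y)(x)=\sigma T+\nu$, where $\nu\perp T$ and

$$\sigma=(h(y)+\tau p_0)\sinh r,\qquad|\nu|=\Big(1-\frac r{\sinh r}\Big)|p^\perp|.$$

We have $h(y)>|p|\ge-\tau p_0+\sqrt{1-\tau^2}\,|p^\perp|$. Hence

$$2\tau|p^\perp|\le2\sinh(r/2)|p^\perp|<\sigma\le2h(y)\sinh r.$$

Since $r\ge2\tau$, we also have $1-r/\sinh r\le\tau^2$. So $|\nu|\le\tau\sigma/2$.

Put $s=d(x,z)$ and $v=s^{-1}\exp_x^{-1}z$. Then $\langle T,v\rangle\ge\Delta/(s\sigma)-\tau/2$. The law of cosines and the identity $\tau\sinh r=\cosh r-1$ give

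$$\begin{aligned}
\cosh d(y,z)&=\cosh r\cosh s+\sinh r\sinh s\,\langle T,v\rangle\\
&\ge\frac{1+\cosh r}2\cosh s+\frac{\sinh s}s\cdot\frac\Delta{2h(y)},
\end{aligned}$$

which implies the assertion. ■

**Theorem 6.1** *Let $M$ and $h$ be as above, and let $f:M\to\mathbb R$ be continuous and quasiconvex, with a minimizer $x^*$. Then the subproblems in (1.1) have solutions, and every sequence generated by (1.1) converges. Moreover:*

i. *If $\liminf\lambda_k=0$, the limit minimizes $f$.*

ii. *If $f$ is convex, the sequence is uniquely determined and, with $d_0=d(x^0,x^*)$,*

$$f(x^n)-f(x^*)\le\frac{2\cosh(d(o,x^*)+d_0)\,(\cosh d_0-1)}{\sum_{k=1}^n1/\lambda_k}.$$

*In particular, the limit minimizes $f$ if $\sum1/\lambda_k=+\infty$.*

**Proof.** The subproblems have solutions because $f$ is bounded below and $D_h\ge d^2/2$. Comparing $x^k$ with $x^{k-1}$ in (1.1) shows that $f(x^k)$ is nonincreasing.

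Let $f(z)\le f(x^k)$. On the segment $[x^k,z]$ we have $f\le f(x^k)$, so $x^k$ minimizes $D_h(\cdot,x^{k-1})$ there. Lemma 6.1 applies with $x=x^k$ and $y=x^{k-1}$, and gives

$$d(x^k,z)\le d(x^{k-1},z).\tag{6.2}$$

Taking $z=x^*$ shows that the sequence is bounded. A cluster point $\bar x$ satisfies $f(\bar x)\le f(x^k)$ for all $k$. So (6.2) holds with $z=\bar x$, and $x^k\to\bar x$.

Statement i follows from $f(x^k)\le f(x^*)+\lambda_kD_h(x^*,x^{k-1})$.

In ii, uniqueness comes from Theorem 4.1. Convexity of $f$ on $[x^k,x^*]$ and minimality of $x^k$ give $\lambda_k\Delta\ge f(x^k)-f(x^*)$ for $z=x^*$. By (6.2), $h(x^{k-1})\le\cosh(d(o,x^*)+d_0)$. Lemma 6.1 now yields

$$\frac{f(x^k)-f(x^*)}{\lambda_k}\le2\cosh(d(o,x^*)+d_0)\big(\cosh d(x^{k-1},x^*)-\cosh d(x^k,x^*)\big).$$

Sum over $k\le n$ and use the monotonicity of $f(x^k)$. ■

The parameter conditions of [13], namely $\lambda_k\to0$ for quasiconvex $f$ and $\lambda_k$ bounded for convex $f$, are special cases of i and ii.

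## 7 Examples

**Example 7.1** Let $\mathcal S^n_{++}$ be the cone of positive definite matrices with the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$, as in [13, Example 8.5]. It is the product of a line, with coordinate proportional to $\ln\det X$, and the irreducible space $SL_n(\mathbb R)/SO_n$ of rank $n-1$.

For $n=2$ the second factor is a hyperbolic plane. By Theorem 4.1,

$$h(X)=\frac{\operatorname{tr}X}{2\sqrt{\det X}}+(\ln\det X)^2$$

is a Bregman function with strictly convex distances.

**Example 7.2** Let $n\ge3$. By Theorem 5.1, the convex $C^1$ functions on $\mathcal S^n_{++}$ with convex Bregman balls are exactly the functions $\varphi(\ln\det X)$ with $\varphi$ convex and $C^1$. None of them is strictly convex.

Every point of $\mathcal S^n_{++}$ lies on a totally geodesic isometric copy of $SL_3(\mathbb R)/SO_3$. By Theorem 5.1 and Proposition 3.1, there is therefore a radius, independent of $n$, with the following property. If the zone of a Bregman function contains a ball of that radius, then some point has two $D_h$-projections on some geodesic segment.

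**Example 7.3** *There are Hadamard surfaces with curvature arbitrarily close to $-1$ on which no globally defined, strictly convex $C^1$ function has convex distances.* So the hypothesis on $\nabla R$ cannot be dropped from Theorem 4.2.

In the hyperbolic plane choose pairwise disjoint closed half-planes $\Pi_j^\pm$, $j\ge1$, which miss $B(o,1)$. Choose discs $B(y_j^\pm,3)\subset\Pi_j^\pm$ such that $o$ is the midpoint of $[y_j^-,y_j^+]$.

Let $(r,\Theta)$ be polar coordinates about one of the centres $y=y_j^\pm$. Given a small $\varepsilon>0$ and a positive integer $m=m_j$, define a new angle $\vartheta$ by $\Theta=\vartheta+(\varepsilon/m)\sin m\vartheta$. Replace the disc by the disc with polar coordinates $(r,\vartheta)$ and metric

$$dr^2+F^2d\vartheta^2,\qquad F=(1+\varepsilon\chi(r)\cos m\vartheta)\sinh r.$$

Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ for $r\le1$ and to $1$ for $r\ge2$. For $r\ge2$ this is the original metric. The curvature is $-F_{rr}/F=-1+O(\varepsilon)$, uniformly in $m$. Doing this in all the discs produces a Hadamard surface.

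Geodesics from $y$ to $B(o,1)$ avoid the other half-planes, whose complements are convex. So $\exp_y^{-1}$ is given on $B(o,1)$ by the coordinates $(r,\vartheta)$. Let $c:[-1,1]\to B(o,1)$ be the diameter perpendicular to $[o,y]$. Along $c$, the functions $r$ and $\Theta$ do not depend on $m$, and $\Theta'\ne0$.

For a unit vector $p\in T_yM$ with angle $\vartheta_p$, put $\ell(t)=\langle p,\exp_y^{-1}c(t)\rangle=r\cos(\vartheta-\vartheta_p)$. Then

$$\ell''=-\varepsilon m\,r\,\Theta'^2\,\frac{\sin(\vartheta-\vartheta_p)\sin m\vartheta}{(1+\varepsilon\cos m\vartheta)^3}+O(1),$$

where the error is bounded independently of $m$ and $p$. As $m\to\infty$, the angle $\vartheta$ sweeps an interval whose length stays bounded below, at a speed bounded above and below. Hence $\int_{-1}^1(\ell'')_+\,dt\to\infty$, uniformly in $p$. Choose $m_j$ so that this integral is at least $j$ for every $p$ at both centres.

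Suppose that $h$ is strictly convex and has convex distances. For $p$ in the direction of $\operatorname{grad}h(y)$, both $h\circ c$ and $h\circ c-|\operatorname{grad}h(y)|\,\ell$ are convex. It follows that

$$j\,|\operatorname{grad}h(y_j^\pm)|\le(h\circ c)'(1)-(h\circ c)'(-1)\le2L(1).$$

So these gradients tend to zero. On the other hand, by strict convexity and compactness, the derivative of $h$ increases by at least a fixed $c_0>0$ across every diameter of $B(o,1)$. Along $[y_j^-,y_j^+]$ this gives $|\operatorname{grad}h(y_j^-)|+|\operatorname{grad}h(y_j^+)|\ge c_0$, a contradiction.

## 8 Conclusion and Future Works

Among symmetric Hadamard manifolds, the PBD algorithm can be made well defined precisely when there is no irreducible factor of higher rank. Nonzero curvature alone is no obstruction, and neither are flat subspaces, as products of hyperbolic spaces show. On positive definite matrices of order at least three, a globally defined method with convex subproblems must use a distance other than (1.2), such as those of [7, 8].

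Three questions are not settled here. The first is to describe the nonsymmetric manifolds that admit convex Bregman distances; Theorem 4.2 and Example 7.3 show that pinching does not decide it. The second is to find an explicit value of the radius $t_M$, which we obtained by compactness. The third is to extend Theorem 6.1 from real hyperbolic space to the other manifolds of Corollary 4.1.
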